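# An Exact Criterion for Cooperative Rejection of Actuator Attacks on LTI Plants by Linear Time-Varying Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that share a plant should keep it stable even while an adversary pushes on it. This paper determines when they can. The plant is linear time-invariant (LTI), the nodes have a common clock and ideal links on an arbitrary directed graph, and the attack has known directions but unknown strength. First, a matrix algebra $\mathcal S$ is generated from the plant and the graph by three rules. It describes exactly which LTI closed loops can be emulated by linear time-varying protocols. Next, it is proved that such protocols can make the attack-to-state gain arbitrarily small, with a fixed exponential transient bound, if and only if there are $S_0,S_1\in\mathcal S$ with $(I-S_0)E=0$ and $(I-S_0)A+S_1$ Hurwitz. Here $A$ and $E$ are the state and attack matrices. The criterion can be tested in polynomially many arithmetic operations. When the attack directions are exactly the input directions, it becomes a rank and minimum-phase condition on certain node sets, and it is necessary for well-posed nonlinear protocols too. Finally, no topology information is needed on strongly connected graphs, whereas on general directed graphs it can be indispensable.

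## I. Introduction

In cooperative transportation, several robots apply forces to one load, and only some of them can see it. A compromised actuator adds a force that the others must detect and cancel. They may exchange information over their links or signal by moving the load. However, the adversary moves the same load and can conceal such signals. The attack therefore affects both what the team must do and what it can know.

### A. Literature Review and Motivations

Distributed stabilization of multi-channel plants has been studied with centrally designed gains [2] and with self-organized gains [3]. Duan, Lv, Wen and Ogorzałek [1] proposed a fully distributed scheme for strongly connected directed graphs. Under bounded disturbances their guarantee is a residual set, and security is left for future work.

Recent schemes use local unknown-input observers [4], [5]. In particular, Cao and Yin [4] reject bounded matched inputs over connected undirected graphs, assuming that the locally reconstructible subspaces span the state space. These conditions are sufficient. They do not say when rejection is impossible.

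Exact answers are known in two limiting cases. For one controller, the question belongs to almost disturbance decoupling [6], [7]. For several controllers without an attack, it is answered by fixed modes for LTI control [8] and by quotient fixed modes for general control [9]. The latter theory uses signaling through the plant [10], [11].

Between these cases, decentralized disturbance localization goes back to [12]. The closest earlier construction is [13], where periodic decentralized controllers approach the centralized $H_\infty$ performance under connectivity and relative-degree assumptions on the plant. To the author's knowledge, no necessary and sufficient condition for attack rejection by time-varying control is available for an arbitrary plant, graph and attack matrix.

Two difficulties arise. Estimation followed by feedback is too restrictive, because a team can stabilize a state that is hidden from each member. Moreover, the usual impossibility proofs compare two indistinguishable runs, as for zero-dynamics attacks [14] and Byzantine observers [15]. The resulting cut conditions are too weak here.

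### B. Contributions

Throughout, the plant and the attack directions are known, and the links and the clock are ideal.

1. The LTI closed loops that linear protocols can emulate are exactly $\dot x=(I-S_0)(Ax+Ed)+S_1x$ with $S_0,S_1\in\mathcal S$ (**Theorem 1**). No matching, relative-degree or connectivity assumption is made.
2. An exact criterion is obtained for arbitrary attack attenuation by linear protocols with a fixed transient bound (**Theorem 2**), together with a polynomial test (**Theorem 3**). Under this criterion, a protocol of increasing speed drives the noise-free state to zero for every bounded or linearly state-bounded attack (**Theorem 4**).
3. If the attack directions equal the input directions, the criterion is expressed through ranks and invariant zeros, and no well-posed nonlinear protocol can do better (**Theorem 5**).
4. The fully distributed design sought in [1] is available on strongly connected graphs (**Corollary 1**) and is impossible on general directed graphs (**Proposition 1**).

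### C. Organization and Notations

Section II states the problem. Sections III–V give the design, its analysis and the choice of gains. Section VI treats topology information, and Section VII treats noise and exact rejection. Examples and conclusions follow, and the proofs are collected in Section X.

The Euclidean norm is $|\cdot|$, and $\|d\|_t$ is the essential supremum of $|d|$ on $[0,t]$. The vector $e_k$ is the $k$-th standard basis vector. A polynomial is Hurwitz if all its roots have negative real parts. Nonzero constants count as Hurwitz.

## II. Problem Formulation

### A. Model Description

Consider the plant

$$\dot x=Ax+\sum_{i=1}^N B_iu_i+Ed,\qquad y_i=C_ix,\qquad i\in\mathcal V=\{1,\dots,N\}.\tag{1}$$

Here $x\in\mathbb R^n$, and node $i$ measures $y_i$ and applies $u_i$. The attack $d(t)\in\mathbb R^q$ is measurable and locally bounded. Put $B=[B_1,\dots,B_N]$, $\mathcal B=\operatorname{Im}B$ and $\mathcal E=\operatorname{Im}E$. Any of these matrices may be zero.

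**Remark 1.** The choice $E=B$ covers false-data injection at any unknown set of actuators. A known set of untrusted nodes is modeled by deleting those nodes and appending their input matrices to $E$. Forged messages from unidentified nodes are not covered.

### B. Graph Theory

The nodes communicate over a fixed directed graph $\mathcal G$, which may have no edges. They share a clock, and links carry real numbers without error or delay. Write $j\preceq i$ if $j=i$ or if a directed path leads from $j$ to $i$.

### C. Controller Structure

A *linear protocol* has the form

$$u_i(t)=\sum_{j\preceq i}\int_{[0,t]}\mu_{ij}(t,ds)\,y_j(s).\tag{2}$$

The matrix measures $\mu_{ij}(t,\cdot)$ depend measurably on $t$, and their total variations are locally bounded in $t$. This class contains the usual linear time-varying, sampled-data and delayed controllers with zero initial memory. The closed loop has a unique global solution by Picard iteration.

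**Problem 1.** Decide whether there are $c,\lambda>0$ such that, for every $\varepsilon>0$, some linear protocol ensures

$$|x(t)|\le c\,e^{-\lambda t}|x(0)|+\varepsilon\|d\|_t\qquad\text{for all }x(0),\ d,\ t.\tag{3}$$

Since $c$ and $\lambda$ do not depend on $\varepsilon$, attenuation cannot be obtained through a growing overshoot. The input size is not constrained.

**Definition 1.** The network can *emulate* a pair $(A_*,E_*)$ if, for every $\varepsilon>0$, some linear protocol ensures

$$\max_{0\le t\le1}|x(t)-\xi(t)|\le\varepsilon\big(|x(0)|+\|d\|_1\big)$$

for all $x(0)$ and $d$, where $\dot\xi=A_*\xi+E_*d$ and $\xi(0)=x(0)$.

## III. Cooperative Controller Design

The design tracks the actions that the team can produce jointly.

**Definition 2.** The *action algebra* $\mathcal S$ is the smallest linear space of real $n\times n$ matrices that obeys the following rules.

- **(R1)** $B_iLC_j\in\mathcal S$ for all $j\preceq i$ and all matrices $L$ of compatible size.
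- **(R2)** If $S,S'\in\mathcal S$, then $SS'\in\mathcal S$.
- **(R3)** If $S\in\mathcal S$ and $SE=0$, then $SA\in\mathcal S$.

Rule (R1) is feedback over the links, and (R2) is signaling through the plant. Rule (R3) is differentiation. It requires the attack to cancel only in the sum of the nodes' actions, so each node's own share may be corrupted. Closure under products is reminiscent of quadratic invariance [16].

A *routine* is a finite schedule in which nodes sample their outputs, forward numbers, form linear combinations, and apply such combinations as piecewise constant inputs. It starts with empty memory. It returns $p=(p_1,\dots,p_N)$, where node $i$ holds $p_i$, a vector of the same size as $u_i$.

To *wait* is to apply $u=0$. To *move by $p$ in time $\delta$* is to apply $u_i=p_i/\delta$ for that time.

**Lemma 1.** For every $S\in\mathcal S$ and $\eta>0$ there is a routine of duration at most $\eta$ such that

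$$|Bp-Sx_0|\le\eta\rho,\qquad |x(t)-x_0|\le\eta\rho\ \text{ throughout the routine}.$$

Here $x_0$ is the starting state, and $\rho$ is $|x_0|$ plus the essential supremum of $|d|$ during the routine.

Call this an $(S,\eta)$-routine. It is constructed in Appendix A.

**Algorithm 1.** Given $S_0,S_1\in\mathcal S$ and a small $h>0$, repeat the following cycle. Each routine is padded by waiting so that it lasts exactly $h^2$.

1. Run an $(S_1,h^2)$-routine, which returns $r$.
2. Run an $(S_0,h^2)$-routine, which returns $p$.
3. Wait for time $h$.
4. Run an $(S_0,h^2)$-routine, which returns $p'$.
5. Move by $hr+p-p'$ in time $h^2$.

This is a linear protocol of period $h+4h^2$. The term $p-p'$ removes $S_0$ times the drift accumulated in Step 3, and $hr$ supplies the feedback.

## IV. Performance Analysis

The limits of all linear protocols are governed by the space

$$\mathcal X=\{X\in\mathbb R^{n\times n}:\operatorname{tr}(SX)=0\text{ for all }S\in\mathcal S\}.$$

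**Lemma 2.** There is a linear map $\mathcal K:\mathbb R^{n\times n}\to\mathbb R^{q\times n}$ with $AX+E\mathcal K(X)\in\mathcal X$ for all $X\in\mathcal X$.

Moreover, take any linear protocol, any $X_0\in\mathcal X$, and any $D_0$ with $ED_0\in\mathcal X$. There are $n$ closed-loop runs whose states are the columns of $X(t)$ and whose attacks are the columns of $D(t)=\mathcal K(X(t))+D_0$, such that

$$X(0)=X_0,\qquad X(t)\in\mathcal X,\qquad \frac{d}{dt}\operatorname{tr}X=\operatorname{tr}(AX+ED).\tag{4}$$

The control inputs are absent from the last identity, however large they are. The use of $n$ copies parallels the classical fact that a unital matrix algebra is determined by its invariant subspaces on $n$ copies of the space. Appendix B gives the proof.

**Theorem 1.** The network can emulate $(A_*,E_*)$ if and only if

$$A_*=(I-S_0)A+S_1,\qquad E_*=(I-S_0)E\tag{5}$$

for some $S_0,S_1\in\mathcal S$. In that case Algorithm 1 achieves an error of order $h$.

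**Theorem 2.** Problem 1 is solvable if and only if there are $S_0,S_1\in\mathcal S$ such that

$$(I-S_0)E=0\qquad\text{and}\qquad (I-S_0)A+S_1\ \text{is Hurwitz}.\tag{6}$$

In that case Algorithm 1 satisfies (3) with $\varepsilon=O(h)$.

These theorems are proved in Appendices C and D. The converse in Theorem 2 does not assume that the closed loops approach an LTI system.

**Remark 2.** Both converses extend to finite-dimensional continuously differentiable controllers that produce $u\equiv0$ when $y\equiv0$. Multiply $x(0)$ and $d$ by $\alpha$, divide the required bound by $\alpha$, and let $\alpha\downarrow0$. The variational equations define a linear protocol with the same bound.

## V. Controller Gains Design

Condition (6) looks like a structured static stabilization problem, but it reduces to linear algebra. Suppose $S_0\in\mathcal S$ satisfies $S_0E=E$, and put

$$\tilde A=(I-S_0)A,\qquad \mathcal R=\mathcal S+\tilde A\mathcal S+\dots+\tilde A^{n-1}\mathcal S.$$

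Let $\pi$ be the monic polynomial of least degree with $\pi(\tilde A)\in\mathcal R$.

**Theorem 3.** Condition (6) is feasible if and only if $S_0E=E$ has a solution $S_0\in\mathcal S$ and $\pi$ is Hurwitz. Any solution $S_0$ may be used, both in this test and in (6).

Appendix D proves this and constructs $S_1$ from a Riccati equation.

A basis of $\mathcal S$ is found by starting from (R1) and applying (R2) and (R3) until the dimension stops growing. This takes at most $n^2$ enlargements. Then $S_0$ and $\pi$ are found from linear equations, and the Routh–Hurwitz test is applied. The number of arithmetic operations and sign tests is polynomial in $N$ and the matrix dimensions.

## VI. Application to Fully Distributed Design

Call a protocol *fully distributed* if each node's deterministic rule depends only on the plant matrices, its label and its list of in-neighbors. A node broadcasts its messages without knowing who receives them.

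For $Z\subseteq\mathcal V$, let $C_Z$ stack the matrices $C_i$ with $i\in Z$, and let

$$\mathcal U_Z=\sum_{i\notin Z}\operatorname{Im}B_i.$$

Let $\mathcal W_Z$ be the largest subspace of $\ker C_Z$ with $A\mathcal W_Z\subseteq\mathcal W_Z+\mathcal E$. In particular, $\mathcal W_\emptyset=\mathbb R^n$.

There is a matrix $K$ with $(A+EK)\mathcal W_Z\subseteq\mathcal W_Z$. The *zeros of $Z$* are the uncontrollable eigenvalues of $(A+EK)|_{\mathcal W_Z}$ with input space $\mathcal W_Z\cap\mathcal E$. They do not depend on $K$, and they are the invariant zeros of $(A,E,C_Z)$ [17].

**Definition 3.** A set $Z$ is *sealed* if no edge enters it and $\mathcal U_Z\subseteq\mathcal W_Z$.

Thus the attacker can hide every outside action from a sealed set. Both $\emptyset$ and $\mathcal V$ are sealed. Intersections of sealed sets are sealed, because

$$\mathcal U_{Z\cap Z'}=\mathcal U_Z+\mathcal U_{Z'}\subseteq\mathcal W_Z+\mathcal W_{Z'}\subseteq\mathcal W_{Z\cap Z'}.\tag{7}$$

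Hence each node $i$ lies in a smallest sealed set $Z_i$.

**Lemma 3.**

(a) Every $S\in\mathcal S$ has range in $\mathcal B$ and satisfies $S\mathcal W_Z\subseteq\mathcal U_Z$ for all sealed $Z$.

(b) Every $n\times n$ matrix that has range in $\operatorname{Im}B_i$ and vanishes on $\mathcal W_{Z_i}$ belongs to $\mathcal S$.

**Corollary 1.** If $\mathcal G$ is strongly connected, Problem 1 is solvable if and only if all of the following hold:

- $\mathcal E\subseteq\mathcal B$ and $(A,B)$ is stabilizable;
- $\mathcal W_{\mathcal V}\cap\mathcal E=0$;
- the zeros of $\mathcal V$ have negative real parts.

In that case, for each $\varepsilon$, one fully distributed protocol serves every strongly connected graph on $\mathcal V$.

The last two conditions express strong detectability [18] from the pooled outputs. Unlike in [4], no condition is imposed on local observers. The controller of [4], on the other hand, is time invariant and needs no clock.

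**Proposition 1.** There are a second-order plant with three nodes and three directed graphs with the following property. Problem 1 is solvable on each graph. Yet every fully distributed protocol with unique global solutions, linear or not, has a run on one of these graphs with $|d|\equiv1$ and $\limsup_{t\to\infty}|x(t)|\ge1/3$.

Appendix E proves these three statements.

## VII. Robustness and Exact Rejection

Consider attacks that satisfy, along the run,

$$|d(t)|\le M\big(1+|x(t)|\big)\qquad\text{for some unknown }M.\tag{8}$$

**Theorem 4.** Suppose that (6) holds.

(a) Add noise $w$ to $\dot x$ and noise $\nu_i$ to $y_i$. For small $h$, Algorithm 1 ensures

$$|x(t)|\le ce^{-\lambda t}|x(0)|+ch\|d\|_t+c_h\big(\|w\|_t+\|\nu\|_t\big),$$

where only $c_h$ depends on $h$.

(b) Without noise, run cycle $k$ with $h_k=h_0/(k+1)$, where $h_0$ is small. Then $x(t)\to0$ for every initial state and every attack satisfying (8).

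A *general protocol* prescribes each $u_i$ by a causal, possibly set-valued, rule from the signals $y_j$ with $j\preceq i$. Call it *well posed* if the loop has a solution on $[0,\infty)$ for every initial state and every attack $d=Kx+g(t)$ with $K$ constant and $g$ continuous. This must remain true when some inputs are replaced by given locally integrable signals. Every linear protocol is well posed.

**Theorem 5.** Suppose that $\mathcal E=\mathcal B$. The following are equivalent.

(i) Condition (6) is feasible.

(ii) Some well-posed general protocol gives $x(t)\to0$ on every run of (1) that satisfies (8).

(iii) For every sealed set $Z$, one has $\mathcal W_Z\cap\mathcal B=\mathcal U_Z$, and the zeros of $Z$ have negative real parts.

The equality in (iii) says that every attack direction hidden from $Z$ can be actuated from outside $Z$. The zeros of sealed sets take over the role of fixed modes. Appendices F and G contain the proofs.

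## VIII. Examples

**Example 1 (cooperative transportation).** In [1], six robots push a planar double integrator at the angles $\pi/3$, $3\pi/4$, $4\pi/3$, $3\pi/2$, $7\pi/4$ and $2\pi$. Only robots 1 and 3 measure its position. Take $E=B$.

Without links, $Z=\{2,4,5,6\}$ is sealed and $\mathcal W_Z=\mathbb R^4$. Robots 1 and 3 push along the same line, so $\mathcal U_Z\ne\mathcal B$. By Theorem 5, no well-posed protocol rejects all attacks satisfying (8).

Now add the single link $1\to2$. A sealed set containing robot 1 or 3 has $\mathcal W_Z=0$, so it equals $\mathcal V$. Every other sealed set lies in $\{4,5,6\}$, has $\mathcal U_Z=\mathcal B$, and has no zeros. Thus one of the six links used in [1] suffices.

**Example 2 (stabilizing a hidden state).** Take two nodes without links, with $y_1=x_1$, $y_2=x_2$ and

$$\dot x_1=x_3+u_{11}+d,\qquad \dot x_2=u_{21}+d,\qquad \dot x_3=x_3+u_{12}+u_{22}.$$

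Both singletons are sealed, and $e_3\in\mathcal W_{\{1\}}\cap\mathcal W_{\{2\}}$. Hence the unstable state $x_3$ can be hidden from either node.

Nevertheless, $S=e_3(e_1-e_2)^T$ lies in $\mathcal S$ and satisfies $SE=0$. Therefore $SA=e_3e_3^T\in\mathcal S$. The choices $S_0=\operatorname{diag}(1,1,0)$ and $S_1=-\operatorname{diag}(1,1,2)$ give $A_*=-I$ and $E_*=0$. The two corrupted actions add up to the correct one inside the plant.

**Example 3 (cuts do not suffice in general).** Let $b_1,b_2,b_3\in\mathbb R^2$ be pairwise independent, and let $J$ be the rotation by $\pi/2$. Take three nodes without links, with $d,z\in\mathbb R^2$ and

$$\dot\xi_i=-\xi_i+u_{i1}+b_i^Td,\qquad \dot z=-z+\sum_i b_iu_{i2}+Jd,\qquad y_i=\xi_i.$$

Every set $Z$ is sealed, and all zeros equal $-1$. Also $\mathcal W_Z\cap\mathcal E\subseteq\mathcal U_Z$, since $\mathcal W_Z=\mathcal U_Z$ for $|Z|\le1$ and $\mathcal W_Z\cap\mathcal E=0$ otherwise. So every cut passes the test.

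However, (R2) and (R3) add nothing to (R1). The equation $S_0E=E$ then requires $J=\sum_i\alpha_ib_ib_i^T$, which is impossible because $J$ is not symmetric. Problem 1 has no solution.

## IX. Conclusion

One matrix algebra determines which LTI closed loops a network can emulate with linear time-varying protocols, and whether it can reject actuator attacks with a fixed transient bound. When $\mathcal E=\mathcal B$, the same criterion governs all well-posed protocols.

The construction establishes feasibility and is not optimized. Its routines may be long, and no bound uniform in $h$ is claimed for its input size or noise gain. For general $E$, it remains open whether nonsmooth protocols, or an overshoot that grows as $\varepsilon\to0$, enlarge the solvable class.

## X. Appendices

### A. Proof of Lemma 1

In this appendix, $O(a)$ denotes a vector of norm at most $Ca\rho$, where $C$ depends only on the plant and the matrices involved. Let $|\xi|$ and $|Bp|$ be at most a constant times $\rho$. For durations at most one, variation of constants gives two facts.

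- Waiting for time $\tau$ from $\xi$ ends at $\xi+\tau A\xi+E\int d+O(\tau^2)$, and the state stays within $O(\tau)$ of $\xi$.
- During a move by $p$ in time $\delta$ from $\xi$, the state is $\xi+sBp+O(\delta)$, where $s$ runs from $0$ to $1$.

Call $S$ *realizable* if it has an $(S,\eta)$-routine for every $\eta$. Realizable matrices form a linear space: run two sufficiently accurate routines in succession and combine their results. It remains to check the three rules.

**(R1).** Node $j$ samples $y_j$. The sample is forwarded to node $i$ while the nodes wait for a short time. Node $i$ returns $Ly_j$, and the other nodes return zero.

**(R2).** Let $S$ and $S'$ be realizable, and let $0<\delta\le\alpha\le1$. Run an $(S',\delta)$-routine and an $(S,\delta)$-routine, which return $r$ and $p$. Move by $\alpha r$ in time $\delta$. The state is now $x_0+\alpha S'x_0+O(\delta)$. Another $(S,\delta)$-routine returns $p'$, and

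$$B(p'-p)/\alpha=SS'x_0+O(\delta/\alpha).$$

The state stays within $O(\alpha)$ of $x_0$. Take $\delta=\alpha^2$ with $\alpha$ small.

**(R3).** Let $S$ be realizable with $SE=0$. Run an $(S,\delta)$-routine, wait for time $\tau$, and run it again. The two results satisfy

$$B(p'-p)/\tau=SAx_0+O(\tau+\delta/\tau),$$

because $SE\int d=0$. The state stays within $O(\tau+\delta)$ of $x_0$. Take $\delta=\tau^2$ with $\tau$ small. ∎

### B. Proof of Lemma 2

Under the trace pairing, the annihilator of $\mathcal X+E\,\mathbb R^{q\times n}$ is $\{S\in\mathcal S:SE=0\}$. For such $S$ and for $X\in\mathcal X$, rule (R3) gives $\operatorname{tr}(SAX)=0$. Hence $A\mathcal X\subseteq\mathcal X+E\,\mathbb R^{q\times n}$. Define $\mathcal K$ accordingly on a basis of $\mathcal X$, and extend it linearly to all matrices.

By (R1), the measure $\Gamma(t,\cdot)=\sum_i\sum_{j\preceq i}B_i\mu_{ij}(t,\cdot)C_j$ takes values in $\mathcal S$. Solve

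$$\dot X=AX+E\big(\mathcal K(X)+D_0\big)+\int_{[0,t]}\Gamma(t,ds)X(s),\qquad X(0)=X_0.$$

Each column is a run of (1)–(2) under the corresponding column of $D$.

If $S\in\mathcal S$ and $X\in\mathcal X$, then $SX\in\mathcal X$ by (R2), and $\operatorname{tr}(SX)=0$. Therefore all Picard iterates starting from $X_0$ take values in $\mathcal X$, and so does their limit. The integral term then has trace zero, which proves (4). ∎

### C. Proof of Theorem 1

**Sufficiency.** Let $x_k$ be the state at the start of cycle $k$. Let $\rho_k$ be $|x_k|$ plus the essential supremum of $|d|$ on that cycle. Put $\Delta=hAx_k+E\int d$, with the integral taken over the cycle.

Up to errors of size $O(h^2)\rho_k$, the state after Step 4 is $x_k+\Delta$, and

$$Br=S_1x_k,\qquad Bp=S_0x_k,\qquad Bp'=S_0(x_k+\Delta).$$

With $A_*$ and $E_*$ as in (5), it follows that

$$x_{k+1}=(I+hA_*)x_k+E_*\int d+O(h^2)\rho_k,\qquad |x(t)-x_k|=O(h)\rho_k\ \text{ on the cycle}.\tag{9}$$

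The solution $\xi$ in Definition 1 obeys the same estimates. Hence the errors $a_k=|x_k-\xi_k|$ satisfy

$$a_{k+1}\le(1+Ch)a_k+Ch^2\big(|x(0)|+\|d\|_1\big).$$

Here $d$ is set to zero after time one, as causality permits. Summing over at most $1/h+1$ cycles gives an error of order $h$.

**Necessity.** Take any pair $(X_0,D_1)$ with

$$X_0\in\mathcal X,\qquad AX_0+ED_1\in\mathcal X.\tag{10}$$

Then $D_0=D_1-\mathcal K(X_0)$ satisfies $ED_0\in\mathcal X$. Apply Lemma 2 to a protocol with emulation error $\varepsilon$.

Write $X=\Xi+R$, where $\dot\Xi=A_*\Xi+E_*D$ and $\Xi(0)=X_0$. Let $X_*$ solve

$$\dot X_*=A_*X_*+E_*\big(\mathcal K(X_*)+D_0\big),\qquad X_*(0)=X_0.$$

On $[0,1]$, emulation gives $\sup\|R\|\le C\varepsilon(1+\sup\|X\|)$. Gronwall's inequality gives $\sup\|X-X_*\|\le C\sup\|R\|$. The constants do not depend on the protocol, so $X\to X_*$ uniformly as $\varepsilon\to0$.

Pass to the limit in the integrated form of (4), and differentiate at zero. This yields

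$$\operatorname{tr}\big((A_*-A)X_0+(E_*-E)D_1\big)=0$$

for every pair satisfying (10). A linear functional that vanishes on the solutions of a homogeneous linear system is a combination of its equations. Thus there are $S_0,S_1\in\mathcal S$ such that the left side equals

$$\operatorname{tr}(S_1X_0)-\operatorname{tr}\big(S_0(AX_0+ED_1)\big)$$

for all matrices $X_0$ and $D_1$. Comparing coefficients gives (5). ∎

### D. Proof of Theorems 2 and 3

**Step 1: (6) solves Problem 1.** Since $A_*$ is Hurwitz, there are a quadratic norm $|\cdot|_P$ and $\lambda>0$ with $\|I+hA_*\|_P\le1-3\lambda h$ for small $h$. By (9) and $E_*=0$,

$$|x_{k+1}|_P\le(1-3\lambda h)|x_k|_P+Ch^2\rho_k.\tag{11}$$

Fix $t$ and set $d$ to zero after $t$. For small $h$, the right side is at most $(1-2\lambda h)|x_k|_P+Ch^2\|d\|_t$, and a cycle lasts at most $2h$. Summing the geometric series and using (9) within cycles gives (3), with $c$ and $\lambda$ independent of $h$ and with $\varepsilon=O(h)$.

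**Step 2: solvability gives $S_0$.** Take a protocol satisfying (3), and let $\Phi(t)$ map $x(0)$ to $x(t)$ when $d=0$. By linearity, the runs in Lemma 2 satisfy

$$\|X(t)-\Phi(t)X_0\|\le C\varepsilon\Big(\sup_{s\le t}\|X(s)\|+\|D_0\|\Big).$$

Since $\|\Phi(t)\|\le c$, it follows for fixed $X_0,D_0$ and small $\varepsilon$ that

$$X(t)=\Phi(t)X_0+O(\varepsilon)\qquad\text{uniformly in }t.\tag{12}$$

Suppose $E\notin\mathcal SE$. Then some $D_0$ has $\operatorname{tr}(SED_0)=0$ for all $S\in\mathcal S$ and $\operatorname{tr}(ED_0)=1$. In particular, $ED_0\in\mathcal X$. With $X_0=0$, (12) gives $X=O(\varepsilon)$, whereas (4) gives $\operatorname{tr}X(1)=1+O(\varepsilon)$. This is a contradiction for small $\varepsilon$.

**Step 3: solvability makes $\pi$ Hurwitz.** Fix any $S_0\in\mathcal S$ with $S_0E=E$, and take $D_0=0$. Since $AX+ED\in\mathcal X$,

$$\frac d{dt}\operatorname{tr}X=\operatorname{tr}\big((I-S_0)(AX+ED)\big)=\operatorname{tr}(\tilde AX).$$

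Integrate, insert (12), and let $X_0$ range over a basis of $\mathcal X$. On every bounded interval,

$$\operatorname{dist}\Big(\Phi(t)-I-\int_0^t\tilde A\Phi(s)\,ds,\ \mathcal S\Big)=O(\varepsilon).$$

The space $\mathcal R$ contains $\mathcal S$ and is invariant under left multiplication by $\tilde A$. Gronwall's inequality in $\mathbb R^{n\times n}/\mathcal R$ gives $\operatorname{dist}(\Phi(t)-e^{\tilde At},\mathcal R)=O(\varepsilon)$ for each fixed $t$.

Now use $\|\Phi(t)\|\le ce^{-\lambda t}$ and let $\varepsilon\to0$. The class of $e^{\tilde At}$ in the quotient decays exponentially. Its initial vector $I+\mathcal R$ has minimal polynomial $\pi$, so $\pi$ is Hurwitz.

**Step 4: a Hurwitz $\pi$ gives $S_1$.** For $S\in\mathcal S$, the matrix $S(I-S_0)$ lies in $\mathcal S$ and annihilates $E$. Thus $S\tilde A\in\mathcal S$ by (R3). Consequently $\mathcal S$ is a right ideal of the algebra $\mathcal A$ generated by $I$, $\tilde A$ and $\mathcal S$.

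A finite-dimensional real unital algebra has a nilpotent radical, and its quotient by the radical is a product of full matrix algebras over the reals, the complex numbers or the quaternions [19]. Each factor has a faithful real matrix representation that is closed under transposition. Hence there is a unital homomorphism $\varphi$, with nilpotent kernel, from $\mathcal A$ onto a transposition-closed algebra $\bar{\mathcal A}$ of real matrices.

Put $\bar A=\varphi(\tilde A)$ and $G=[G_1,\dots,G_m]$, where the $G_l$ span $\varphi(\mathcal S)$. Suppose $v\ne0$, $v^*\bar A=sv^*$ and $v^*G=0$. Then $v^*\varphi(\mathcal R)=0$, so $\pi(s)=0$ and $\operatorname{Re}s<0$. Thus $(\bar A,G)$ is stabilizable.

By linear-quadratic theory [17], the solution of

$$\dot Q=\bar A^TQ+Q\bar A-QGG^TQ+I,\qquad Q(0)=0,$$

converges to a matrix $Q_\infty$ for which $\bar A-GG^TQ_\infty$ is Hurwitz. The equation preserves $\bar{\mathcal A}$, so $Q_\infty\in\bar{\mathcal A}$. Since $\varphi(\mathcal S)$ is a right ideal,

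$$GG^TQ_\infty=\sum_lG_l\,(G_l^TQ_\infty)\in\varphi(\mathcal S).$$

Choose $S_1\in\mathcal S$ with $\varphi(S_1)=-GG^TQ_\infty$. Let $\chi$ be the characteristic polynomial of $\varphi(\tilde A+S_1)$, which is Hurwitz. Then $\chi(\tilde A+S_1)$ lies in $\ker\varphi$ and is nilpotent. Every eigenvalue of $\tilde A+S_1$ is therefore a root of $\chi$. This proves (6) and closes the cycle of implications. ∎

### E. Proofs for Section VI

**Lemma 3(a).** The matrices with the stated properties form a linear space. It contains $B_iLC_j$ for $j\preceq i$. Indeed, if $i\in Z$, then $j\in Z$ and $C_j\mathcal W_Z=0$. If $i\notin Z$, the range lies in $\mathcal U_Z$.

The space obeys (R2) because $\mathcal U_Z\subseteq\mathcal W_Z$. It obeys (R3) because $A\mathcal W_Z\subseteq\mathcal W_Z+\mathcal E$. Hence it contains $\mathcal S$.

**Lemma 3(b).** Fix a nonzero $b\in\operatorname{Im}B_i$. Let $\mathcal L$ be the space of rows $\ell$ with $b\ell\in\mathcal S$, and let $\mathcal N$ be their common kernel. Define

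$$Y=\{j:\text{all rows of }C_k\text{ lie in }\mathcal L\text{ for every }k\preceq j\}.$$

No edge enters $Y$, and $i\in Y$ by (R1). Clearly $\mathcal N\subseteq\ker C_Y$. By (R3), $\ell\in\mathcal L$ and $\ell E=0$ imply $\ell A\in\mathcal L$. Equivalently, $A\mathcal N\subseteq\mathcal N+\mathcal E$. Thus $\mathcal N\subseteq\mathcal W_Y$.

If $\ell B_j\ne0$ for some $\ell\in\mathcal L$, the products $(b\ell)(B_jLC_k)$ with $k\preceq j$ show that $j\in Y$. Hence $\mathcal U_Y\subseteq\mathcal N$, and $Y$ is sealed.

It follows that $Z_i\subseteq Y$ and $\mathcal N\subseteq\mathcal W_{Z_i}$. So $\mathcal L$ contains every row that vanishes on $\mathcal W_{Z_i}$. Letting $b$ range over a basis of $\operatorname{Im}B_i$ finishes the proof. ∎

**Corollary 1.** Here $Z_i=\mathcal V$ for every $i$. By Lemma 3, $\mathcal S$ consists of all matrices that have range in $\mathcal B$ and vanish on $\mathcal W=\mathcal W_{\mathcal V}$. Thus $S_0$ exists exactly when $\mathcal E\subseteq\mathcal B$ and $\mathcal E\cap\mathcal W=0$.

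In that case take $S_0$ to be a projection onto $\mathcal E$ that vanishes on $\mathcal W$. Then $\tilde A$ has the form $A+EK$ and preserves $\mathcal W$, where its eigenvalues are the zeros of $\mathcal V$. The matrix $S_1$ leaves these eigenvalues unchanged and acts as an arbitrary state feedback on $\mathbb R^n/\mathcal W$. Hence a Hurwitz $\tilde A+S_1$ exists exactly when the zeros are stable and $(A,B)$ is stabilizable.

The graph enters the routines only through (R1). This rule can be implemented on every strongly connected graph by flooding the labeled sample for $N-1$ rounds. ∎

**Proposition 1.** Take

$$\dot x_1=u_3+d,\qquad \dot x_2=-x_2+u_1+u_2+d,\qquad y_3=x_1,\qquad y_1=y_2=0.$$

Graph 1 has the edge $3\to1$, graph 2 has the edge $3\to2$, and graph 3 has both. On each graph, $S_0=(e_1+e_2)e_1^T$ and $S_1=-e_1e_1^T$ satisfy (6).

Fix a fully distributed protocol and an attack, and let $x(0)=0$. Node 3 behaves identically on all three graphs. Thus node $i\in\{1,2\}$ applies the same input on both graphs where it hears node 3. On the remaining graph it applies an input $u_i^0$ that does not depend on $d$.

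With superscripts denoting the graphs, $z=x_2^{(1)}+x_2^{(2)}-x_2^{(3)}$ satisfies

$$\dot z=-z+u_1^0+u_2^0+d.$$

The difference between the solutions for $d\equiv1$ and $d\equiv-1$ tends to $2$. One of the six runs therefore has $\limsup|x_2|\ge1/3$. ∎

### F. Proof of Theorem 4

**(a)** For fixed $h$, a cycle uses finitely many samples with fixed coefficients. By superposition, the noise adds at most a constant times $\|w\|_t+\|\nu\|_t$ to (9) and (11). The summation in Step 1 of Appendix D then gives the claim.

**(b)** Since $\sum h_k=\infty$, the cycles cover $[0,\infty)$. By (8) and (9),

$$\rho_k\le|x_k|+M\big(1+|x_k|+Ch_k\rho_k\big).$$

For large $k$ this gives $\rho_k\le C_M(1+|x_k|)$. Then (11) yields, again for large $k$,

$$|x_{k+1}|_P\le(1-2\lambda h_k)|x_k|_P+C_M'h_k^2.$$

As $h_k\to0$ and $\sum h_k=\infty$, it follows that $x_k\to0$. By (9), $x(t)\to0$. ∎

### G. Proof of Theorem 5

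Theorem 4(b) shows that (i) implies (ii).

**(ii) implies (iii).** Let $Z$ be sealed, and choose $K$ so that $A+EK$ preserves $\mathcal W_Z$. Let $(x',u')$ be a run with $d=0$, so that $x'\to0$. Take $z_0\in\mathcal W_Z$ and $b=Ed_0\in\mathcal W_Z\cap\mathcal B$.

Solve the loop from $x'(0)+z_0$ with the attack $d=K(x-x')+d_0$ and with $u_i$ replaced by $u_i'$ for $i\in Z$. The difference $z=x-x'$ obeys

$$\dot z=(A+EK)z+\sum_{i\notin Z}B_i(u_i-u_i')+b.\tag{13}$$

It stays in $\mathcal W_Z$, so the outputs of $Z$ agree in the two solutions. No edge enters $Z$, so the substituted inputs comply with the protocol. Thus $x$ is a closed-loop run. It satisfies (8) because $x'$ is bounded. Hence $z\to0$.

If $b\notin\mathcal U_Z$, choose a row $\ell$ with $\ell\,\mathcal U_Z=0$ and $\ell b=1$. Then (13) gives $\ell\dot z\to1$, contradicting $z\to0$. Therefore $\mathcal W_Z\cap\mathcal B=\mathcal U_Z$.

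Now take $b=0$. By (13), every $z_0\in\mathcal W_Z$ can be steered asymptotically to zero with inputs in $\mathcal U_Z$. So the zeros of $Z$ have negative real parts.

**(iii) implies (i).** The proof has three steps.

*Step 1: unions of sealed sets.* Let $Z$ and $Z'$ be sealed, and let $z\in\mathcal W_Z\cap\mathcal W_{Z'}$. Write $Az=w+b=w'+b'$ with $w\in\mathcal W_Z$, $w'\in\mathcal W_{Z'}$ and $b,b'\in\mathcal B$. By (7) and (iii),

$$b-b'\in\mathcal W_{Z\cap Z'}\cap\mathcal B=\mathcal U_Z+\mathcal U_{Z'}.$$

Write $b-b'=a-a'$ with $a\in\mathcal U_Z$ and $a'\in\mathcal U_{Z'}$. Then $Az-(b-a)=w+a=w'+a'$ lies in both $\mathcal W_Z$ and $\mathcal W_{Z'}$. It follows that

$$\mathcal W_{Z\cup Z'}=\mathcal W_Z\cap\mathcal W_{Z'}.\tag{14}$$

This space contains $\mathcal U_{Z\cup Z'}$, so $Z\cup Z'$ is sealed.

List the distinct sets $Z_i$ in order of nondecreasing size as $Z^1,\dots,Z^m$. Put $Y_0=\emptyset$ and $Y_k=Z^1\cup\dots\cup Z^k$. Abbreviate $\mathcal W_k=\mathcal W_{Y_k}$ and $\mathcal U_k=\mathcal U_{Y_k}$, and let $\mathcal B_k=\sum_{i\in Y_k\setminus Y_{k-1}}\operatorname{Im}B_i$.

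Each $i\in Y_k\setminus Y_{k-1}$ has $Z_i=Z^k$, since a strictly smaller $Z_i$ would have been listed earlier. By Lemma 3(b), every map $\mathbb R^n\to\mathcal B_k$ that vanishes on $\mathcal W_{Z^k}$ lies in $\mathcal S$. Moreover, (14) and (iii) give

$$\mathcal W_{k-1}\cap\mathcal W_{Z^k}=\mathcal W_k,\qquad \mathcal U_{k-1}\cap\mathcal W_{Z^k}=\mathcal U_k,\qquad \mathcal U_{k-1}=\mathcal B_k+\mathcal U_k.\tag{15}$$

*Step 2: construction of $S_0$.* By (15), there is a map $\Pi_k:\mathbb R^n\to\mathcal B_k$ that vanishes on $\mathcal W_{Z^k}$ and satisfies $(I-\Pi_k)\mathcal U_{k-1}\subseteq\mathcal U_k$. Define

$$I-S_0=(I-\Pi_m)\cdots(I-\Pi_1).$$

Then $S_0\in\mathcal S$. Since $\mathcal U_0=\mathcal B$ and $\mathcal U_m=0$, one has $(I-S_0)E=0$.

*Step 3: construction of $S_1$.* By Lemma 3(a), $\tilde A$ has the form $A+EK$, and

$$\tilde A\mathcal W_k\subseteq(I-S_0)(\mathcal W_k+\mathcal B)\subseteq\mathcal W_k.$$

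By (iii), $\tilde A|_{\mathcal W_k}$ is stabilizable with input space $\mathcal U_k$. In particular, $\tilde A|_{\mathcal W_m}$ is Hurwitz.

The system induced on $\mathcal W_{k-1}/\mathcal W_k$ is then stabilizable through $\mathcal B_k$. Choose a stabilizing feedback from this quotient into $\mathcal B_k$. By (15), it extends to a map $F_k:\mathbb R^n\to\mathcal B_k$ that vanishes on $\mathcal W_{Z^k}$. Thus $F_k\in\mathcal S$.

The map $F_k$ has range in $\mathcal W_{k-1}$ and vanishes on $\mathcal W_k$. It therefore changes only the $k$-th diagonal block of $\tilde A$ along the flag $\mathcal W_0\supseteq\dots\supseteq\mathcal W_m\supseteq0$. With $S_1=\sum_kF_k$, every diagonal block of $\tilde A+S_1$ is Hurwitz, which proves (6). ∎
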